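# THE NUMBER OF OBJECTIVES NEEDED TO REPLACE AN ORDERING CONE BY THE NATURAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yang and Zheng showed that a convex-like piecewise linear multiobjective problem, ordered by any closed convex pointed cone, has the same Pareto solutions as a problem with finitely many objectives in the natural order. We study how many objectives this takes. We construct linear problems with three objectives, the Lorentz cone and $m$ constraints that require $2^{\Omega(m)}$ objectives. This holds even if the new problem may be any finite-dimensional continuous convex problem with a homeomorphic Pareto solution set. For reformulations by convex order-preserving functions of the objective vector, the worst case over linear problems with $m$ constraints is exactly $\binom{m}{\lfloor m/2\rfloor}$. For such reformulations of bounded convex-like problems described by $m$ inequalities in a fixed odd dimension $d\ge3$, it is $\Theta(m^{(d-1)/2})$. In dimension four it lies between the orders $m\log m$ and $m^{3/2}$, although the feasible set can have order $m^2$ faces.

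**Key words.** Multiobjective optimization, ordering cone, Pareto solution set, polyhedron, lower bound.

**AMS subject classifications.** 90C29, 52B05, 52C10

## 1. Introduction and main results

Much of multiobjective optimization is developed for the natural (componentwise) order, so it is useful to know when another order can be reduced to it, and at what cost. Let $C\ne\{0\}$ be a closed convex pointed cone in $\mathbb R^n$, and consider

$$(\mathrm P)\qquad C\text{-}\min f(x)\quad\text{subject to } x\in\Omega .$$

Here $\Omega\subset\mathbb R^d$ is a finite union of convex polyhedra, on each of which $f:\Omega\to\mathbb R^n$ is affine. For $A\subset\mathbb R^n$ put $\mathrm E(A,C):=\{y\in A: A\cap(y-C)=\{y\}\}$. The Pareto optimal value set and the Pareto solution set of (P) are
$$V:=\mathrm E(f(\Omega),C),\qquad S:=\{x\in\Omega:f(x)\in V\}.$$
We assume throughout that $S\neq\emptyset$. We call (P) *convex-like* if $f(\Omega)+C$ is convex, and *linear* if $\Omega$ is a convex polyhedron and $f$ is linear.

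If $C=\{y:\langle w_i,y\rangle\ge0,\ i=1,\dots,k\}$, then $S$ is the Pareto solution set of the $k$ objectives $\langle w_i,f\rangle$ in the natural order. Hu, Yang and Zheng [6, Theorem 4.1] extended this classical reduction to every cone: *if (P) is convex-like, then some pointed polyhedral cone $\widehat C\supset C$ gives the same Pareto and weak Pareto solutions as $C$.* Their theorems on uniform weak sharp minima for general orders rest on this result. Its proof selects a weight for each efficient face, and it leaves open whether far fewer objectives would do.

Earlier work on the number of objectives treats polyhedral orders. Gal and Leberling [5] and Löhne and Zillmann [9] remove superfluous objectives from a given list. Löhne and Weißing [8] solve a vector linear program through a natural-order problem with one more objective, whose Pareto set is in general a different set. We know of no earlier lower bound for the reduction in [6].

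The following example shows where the cost comes from. Identify $\mathbb R^3$ with the polynomials $q(t)=\tau t^2+\alpha t+\beta$, and let

$$(1.1)\qquad \mathcal L:=\{q: q\ge0\text{ on }\mathbb R\}=\Big\{q:\tau+\beta\ge\sqrt{(\tau-\beta)^2+\alpha^2}\Big\}.$$

This is the Lorentz cone, up to a linear change of coordinates. None of the polynomials

$$(1.2)\qquad u_i(t):=(t-i)(t-i-1)=(t-i-\tfrac12)^2-\tfrac14,\qquad i=0,\dots,L-1,$$

lies in $\mathcal L$, but the sum of any two distinct ones does. As a result, the efficient set of $\operatorname{co}\{0,u_0,\dots,u_{L-1}\}$ is a *star with $L$ arms*, that is, a union of $L$ nondegenerate segments that meet only in a common endpoint. We will see that in the natural order all but at most two arms need an objective of their own.

**Definition 1.1.** *An order-preserving reformulation of (P) of length $k$ consists of convex functions $h_1,\dots,h_k:\mathbb R^n\to\mathbb R$ such that*

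*(i) $h_i(y)\le h_i(y+c)$ for all $i$, $y\in\mathbb R^n$ and $c\in C$;*

*(ii) $S$ is the Pareto solution set of $\mathbb R^k_+\text{-}\min\,(h_1\circ f,\dots,h_k\circ f)$ on $\Omega$.*

*The least length is denoted by $k_{\rm mon}(\mathrm P)$, and the least length with linear $h_i$ by $k_{\rm lin}(\mathrm P)$.*

Every cone $\widehat C$ as in [6] needs at least $k_{\rm lin}(\mathrm P)\ge k_{\rm mon}(\mathrm P)$ defining inequalities. All our upper bounds are for $k_{\rm lin}$, and all our lower bounds apply to $k_{\rm mon}$.

We say that (P) has *size $(d,m)$* if it is convex-like and $\Omega=P_1\cup\dots\cup P_l$, where the $P_j\subset\mathbb R^d$ are nonempty polytopes given by at most $m$ inequalities in total and $f$ is affine on each $P_j$. Let $N_d(m)$ be the maximum of $k_{\rm mon}$ over all such problems, with $n$ and $C$ unrestricted.

Section 2 introduces separated families of a polyhedron and estimates their size. Section 3 shows that they control the length of reformulations. We deduce that the worst case over linear problems with $m\ge 2$ inequality constraints, in any dimension, is exactly $\binom m{\lfloor m/2\rfloor}$ (Theorem 3.4). We also obtain, for large $m$ and positive constants $\gamma_1,\gamma_2$,
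$$\gamma_1\,m\log m\le N_4(m)\le\gamma_2\,m^{3/2}$$
(Theorem 3.5). So in dimension four one can always do polynomially better than the worst-case number of faces, but a linear number of objectives is not enough.

Section 4 allows arbitrary convex reformulations. For all $r\ge1$ and $b\ge3$ we construct a linear problem with three objectives, the cone $\mathcal L$, $2r+1$ variables and $r(b+1)+3$ constraints. Every finite-dimensional continuous convex problem in the natural order with a homeomorphic Pareto solution set has at least $b^r-2$ objectives (Theorem 4.4). This gives an exponential lower bound, and it shows that $N_d(m)=\Theta(m^{(d-1)/2})$ for every odd $d\ge3$.

## 2. Separated families of a convex polyhedron

We write $\overline{1m}:=\{1,\dots,m\}$. The convex hull and the relative interior are denoted by $\operatorname{co}$ and $\operatorname{ri}$.

**Definition 2.1.** *A separated family of a nonempty convex polyhedron $P\subset\mathbb R^d$ is a finite family of triples $(x_s,c_s,p_s)$ of vectors such that*

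$$(2.1)\qquad x_s\pm c_s\in\operatorname*{argmin}_P\langle p_s,\cdot\rangle\quad\forall s,\qquad\quad\langle p_t,c_s\rangle>0\quad\forall s\ne t .$$

*The largest size of such a family is denoted by $\nu(P)$.*

Since $\langle p_s,c_s\rangle=0$, the faces $\operatorname{argmin}_P\langle p_s,\cdot\rangle$ are distinct. Hence, for a polytope given by $m$ inequalities in a fixed dimension $d\ge2$, the upper bound theorem [11] yields

$$(2.2)\qquad \nu(P)=O(m^{\lfloor d/2\rfloor}).$$

A *chain* is a finite subset of the graph of a strictly convex function on $\mathbb R$. Each of its points is the unique minimizer of $\langle(-\sigma,1),\cdot\rangle$ on the chain for all $\sigma$ in some open interval. The next result is due to Skomra and Thomassé [13, proof of Theorem 1.1].

**Lemma 2.2.** *For every $k\ge1$ there are chains $A$ and $B$ of $2^k$ points each such that $A+B$ contains a chain of $(k+2)2^{k-1}$ points.*

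**Proposition 2.3.** *For each even $d\ge4$ there is $\gamma>0$ such that, for all large $m$, some polytope $P\subset\mathbb R^d$ given by at most $m$ inequalities satisfies $\nu(P)\ge\gamma\,m^{d/2-1}\log m$.*

*Proof.* We begin with $d=4$. Take $A$, $B$ and a chain $Z\subset A+B$ from Lemma 2.2, and write each $z\in Z$ as $a_z+b_z$. Choose $\sigma_z\ne\sigma_z'$ such that $a_z$ uniquely minimizes $\langle(-\sigma_z,1),\cdot\rangle$ on $A$ and $b_z$ uniquely minimizes $\langle(-\sigma'_z,1),\cdot\rangle$ on $B$. After discarding at most half of $Z$, and exchanging $A$ and $B$ if necessary, we have $\sigma_z<\sigma'_z$ for all $z$. Put $e:=(-1,0)$ and
$$w_z:=\frac{(-\sigma_z,1)}{\sigma'_z-\sigma_z},\qquad\text{so that}\qquad w_z+e=\frac{(-\sigma'_z,1)}{\sigma'_z-\sigma_z}.$$
Define
$$P:=\{(w,\alpha,\beta)\in\mathbb R^2\times\mathbb R\times\mathbb R:\ \langle a,w\rangle+\alpha\ge0\ \ \forall a\in A,\quad\langle b,w+e\rangle+\beta\ge0\ \ \forall b\in B\}.$$
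Choose $n_z$ with $\langle z'-z,n_z\rangle>0$ for all $z'\in Z\setminus\{z\}$, and set
$$x_z:=(w_z,-\langle a_z,w_z\rangle,-\langle b_z,w_z+e\rangle),\quad c_z:=\varepsilon(n_z,-\langle a_z,n_z\rangle,-\langle b_z,n_z\rangle),\quad p_z:=(z,1,1).$$
For small $\varepsilon>0$, the points $x_z\pm c_z$ lie in $P$, and the constraints indexed by $a_z$ and $b_z$ are active at both. Since $p_z$ is the sum of the normals of these two constraints, both points minimize $p_z$. Moreover, $\langle p_{z'},c_z\rangle=\varepsilon\langle z'-z,n_z\rangle>0$ for $z'\ne z$. Thus $P$ has $2^{k+1}$ constraints and $\nu(P)\ge(k+2)2^{k-2}$.

Next we raise the dimension by two. Let $(x_s,c_s,p_s)$ be a separated family of a polyhedron $P$, of size at least two. Put $\bar p:=\sum_sp_s$, so that $\langle\bar p,c_s\rangle>0$ for all $s$. Let $\ell$ be an affine function with gradient $\bar p$ that is positive at all the points $x_s\pm c_s$. For an integer $J\geq 1$, define
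$$P':=\{(x,\alpha,\beta):x\in P,\ \ \beta-2j\alpha+j^2\ell(x)\ge0\ \ \forall j\in\overline{1J}\}.$$
At the point $\Phi_j(x):=(x,j\ell(x),j^2\ell(x))$, the new constraint with index $j'$ has the value $(j-j')^2\ell(x)$. Hence $\Phi_j(x_s\pm c_s)$ lie in $P'$ and minimize $p_{sj}:=(p_s+j^2\bar p,-2j,1)$ there. Write these points as $x_{sj}\pm c_{sj}$. Then
$$\langle p_{tj'},c_{sj}\rangle=\langle p_t,c_s\rangle+(j-j')^2\langle\bar p,c_s\rangle>0\qquad\forall(t,j')\ne(s,j).$$
So $J$ new constraints multiply the size of the family by $J$.

Finally, take the largest $k$ with $2^{k+1}\le m/3$, and apply this step $(d-4)/2$ times with $J=\lfloor m/(3d)\rfloor$. Intersecting with a large box costs $2d$ inequalities and preserves (2.1). □

To improve (2.2) in dimension four, we use a theorem of Janzer, Janzer, Methuku and Tardos [7, Theorem 1.6]. It sharpens a bound of Marcus and Tardos [10]. Such bounds are an established tool for counting tangencies between planar curves (see [7, 10]), and that use suggested Lemma 2.5.

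**Lemma 2.4.** *There is an absolute constant $\gamma_0$ with the following property. If $m$ linear orders on subsets of $\overline{1m}$ are such that no three symbols occur in the same order in two of them, then their total length is at most $\gamma_0m^{3/2}$.*

**Lemma 2.5.** *Let $a_1,\dots,a_m\in\mathbb R^4\setminus\{0\}$. Consider a family of triples $(I_s,p_s,c_s)$, where $I_s\subset\overline{1m}$ has one or two elements and $p_s$ is a combination of the $a_i$, $i\in I_s$, with strictly positive coefficients. Suppose that*
$$\langle a_i,c_s\rangle=0\quad\forall i\in I_s,\qquad\quad\langle p_t,c_s\rangle>0\quad\forall t\ne s.$$
*Then the family has at most $M:=m+\gamma_0m^{3/2}$ members.*

*Proof.* The sets $I_s$ are distinct, so at most $m$ of them are singletons. Regard the others as the edges of a graph on $\overline{1m}$, and write $c_{ij}$ for the vector $c_s$ with $I_s=\{i,j\}$. The hypotheses give

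$$(2.3)\qquad\langle a_k,c_{ij}\rangle>0\quad\text{whenever }k\notin\{i,j\}\text{ is adjacent to }i\text{ or to }j .$$

Let $i$ have degree at least three, and project the vectors $a_j$ of its neighbors to $\mathbb R^4/\mathbb Ra_i$. The functional $\sum_jc_{ij}$ is positive on all the projections, so positive rescaling puts them in one affine plane. By (2.3), $c_{ij}$ vanishes on the $j$th projection and is positive on the others. They are therefore the vertices of a convex polygon. List the neighbors of $i$ around this polygon, in the direction for which
$$\det(a_i,a_j,a_k,a_l)>0\quad\text{whenever }j,k,l\text{ occur in this order}.$$
For vertices of smaller degree, list the neighbors arbitrarily.

Suppose that $j,k,l$ occur in this order in the lists of two distinct vertices $i$ and $i'$. Comparing determinants gives
$$a_{i'}=\theta a_i+\alpha_ja_j+\alpha_ka_k+\alpha_la_l\quad\text{with }\theta>0.$$
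Pairing with $c_{ij}$ and using (2.3) shows that $\alpha_k>0$ or $\alpha_l>0$. Pairing with $c_{i'j}$ shows that $\alpha_k<0$ or $\alpha_l<0$. Hence $\alpha_k\alpha_l<0$. In the same way $\alpha_j\alpha_k<0$ and $\alpha_j\alpha_l<0$, which is impossible. Lemma 2.4 now bounds the number of edges by $\gamma_0m^{3/2}$. □

**Proposition 2.6.** *If a polytope $P\subset\mathbb R^4$ is given by $m$ inequalities, then $\nu(P)\le6M+8=O(m^{3/2})$.*

*Proof.* Write $P=\{x:\langle a_i,x\rangle\ge\beta_i,\ i\in\overline{1m}\}$, where we may assume that all $a_i\ne0$. Let $(x_s,c_s,p_s)$ be a separated family of size at least two. Then all $p_s$ and $c_s$ are nonzero.

*Step 1: consistent multipliers.* For $p\in\mathbb R^4$, consider all $\lambda\in\mathbb R^m_+$ with $\sum\lambda_ia_i=p$. Among them, first maximize $\sum\lambda_i\beta_i$, and then minimize $\lambda_1,\dots,\lambda_m$ in turn. By linear programming duality this defines a unique vector $\lambda(p)$. Let $I_s$ be the support of $\lambda(p_s)$, and put $T_s:=\operatorname{cone}\{a_i:i\in I_s\}$.

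If $\mu\ge0$ is supported in $I_s$, then $\mu$ equals $\mu':=\lambda(\sum\mu_ia_i)$. Otherwise $\lambda(p_s)+\varepsilon(\mu'-\mu)$ would be preferred to $\lambda(p_s)$ for small $\varepsilon>0$. Consequently the vectors $a_i$, $i\in I_s$, are linearly independent, and

$$(2.4)\qquad T_s\cap T_t=\operatorname{cone}\{a_i:i\in I_s\cap I_t\}.$$

Complementary slackness gives $\langle a_i,c_s\rangle=0$ for $i\in I_s$. So the sets $I_s$ are distinct and $1\le|I_s|\le3$. By Lemma 2.5, at most $M$ of them have fewer than three elements. It remains to bound the size of $\Sigma:=\{s:|I_s|=3\}$, and we may assume that $|\Sigma|\ge2$.

*Step 2: an auxiliary polytope.* Put $c:=\sum_{s\in\Sigma}c_s$, and rescale the $p_s$, $s\in\Sigma$, so that $\langle p_s,c\rangle=1$. In the hyperplane $\langle\cdot,c\rangle=1$, take a tetrahedron $\Delta$ with these points in its relative interior. Set
$$R:=\{w\in\Delta:\langle w,c_s\rangle\ge0\ \ \forall s\in\Sigma\}.$$
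The mean of the $p_s$ satisfies all defining inequalities of $R$ strictly, and exactly one of them is active at $p_s$. Hence $R$ is a three-dimensional polytope, and the sets $F_s:=R\cap c_s^\perp$ are distinct facets with $p_s\in\operatorname{ri}F_s$. There are at most four other facets. For $t\ne s$, the functional $c_t$ is positive on $\operatorname{ri}F_s$. Note that $T_s$ spans $c_s^\perp$. Call $F_s$ *covered* if $F_s\subset T_s$.

If $F_s$ is not covered, follow a segment from $p_s$ to a point of $F_s\setminus T_s$. It leaves $T_s$ at a point $p'_s\in\operatorname{ri}F_s$, which is a positive combination of one or two of the $a_i$, $i\in I_s$. Lemma 2.5 applies to these points $p'_s$ and the vectors $c_s$. So at most $M$ of the facets $F_s$ are not covered.

Now let $E$ be an edge shared by two covered facets $F_s$ and $F_t$. By (2.4), we have $|I_s\cap I_t|=2$, and the midpoint $p_E$ of $E$ is a strictly positive combination of the two corresponding $a_i$. The functional $c_E:=c_s+c_t$ vanishes on these $a_i$ and is positive on $R\setminus E$. Lemma 2.5, applied to the $p_E$ and $c_E$, shows that there are at most $M$ such edges.

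*Step 3: counting.* Let $K$ be the number of covered facets. There are at most $M+4$ remaining facets. The adjacencies between covered and remaining facets form a simple planar bipartite graph, which has at most $2(K+M+4)$ edges. Each facet has at least three edges, so
$$3K\le2M+2(K+M+4).$$
Thus $K\le4M+8$ and $|\Sigma|\le5M+8$. □

## 3. Order-preserving reformulations

Let $C^+$ be the dual cone of $C$, and let $C^{+i}=\operatorname{int}C^+$ be the set of functionals that are positive on $C\setminus\{0\}$. In this section (P) is linear or has size $(d,m)$, so that $Q:=\operatorname{co}f(\Omega)$ is a convex polyhedron.

We use the standard scalarization, which also underlies [6, Theorem 4.1]. Since $f(\Omega)\subset Q\subset f(\Omega)+C$, we have $V=\mathrm E(Q,C)$. For $y\in V$, the closed cone generated by $Q-y$ can be strictly separated from a compact base of $-C$. It follows that

$$(3.1)\qquad V=\bigcup_{w\in C^{+i}}G(w),\qquad\text{where }G(w):=\operatorname*{argmin}_Q\langle w,\cdot\rangle .$$

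Call a finite set $W\subset C^{+i}$ *sufficient* if $V=\bigcup_{p\in\operatorname{co}W}G(p)$. Such sets exist because $Q$ has finitely many faces.

**Lemma 3.1.** *If $W$ is sufficient, then $k_{\rm lin}(\mathrm P)\le|W|$.*

*Proof.* Let $\bar w$ be the mean of $W$. Choose $\varepsilon\in(0,1)$ with $W':=W-\varepsilon\bar w\subset C^{+i}$. The mean of $W'$ is $(1-\varepsilon)\bar w$, so each $p\in\operatorname{co}W$ is a combination of all elements of $W'$ with strictly positive coefficients. Hence each $x\in S$ is a Pareto solution for the objectives $\langle w',f\rangle$, $w'\in W'$. If $x\in\Omega\setminus S$, a point that dominates $x$ with respect to $C$ strictly decreases all these objectives. □

**Proposition 3.2.** *If (P) has size $(d,m)$, with pieces $P_1,\dots,P_l$, then*
$$k_{\rm lin}(\mathrm P)\le(2d+1)\sum_{j=1}^l\nu(P_j).$$

*Proof.* Let $W$ be a minimal sufficient set. Since $\nu(P_j)\ge1$, we may assume that $|W|\ge2$. Fix $w\in W$. By minimality, some $y\in V$ lies in no $G(p)$ with $p\in\operatorname{co}(W\setminus\{w\})$. Among the faces $G(p)\ni y$ with $p\in\operatorname{co}W$, choose a maximal one, $G_w=G(p)$. Put $D_w:=\operatorname{span}(G_w-G_w)$. We claim that

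$$(3.2)\qquad G_w\subset G(p')\qquad\forall p'\in D_w^\perp\cap\operatorname{co}W .$$

Indeed, every functional on the segment $[p,p']$ is constant on $G_w$. If (3.2) failed, let $p''$ be the last functional on this segment that is minimized on $G_w$. Then $p''$ would also be minimized at a vertex of $Q$ outside $G_w$, contrary to maximality.

By (3.2), the subspace $D_w^\perp$ misses $\operatorname{co}(W\setminus\{w\})$. Strict separation gives $c_w\in D_w$ with

$$(3.3)\qquad\langle w',c_w\rangle>0\qquad\forall w'\in W\setminus\{w\}.$$

By (3.1), $G_w\subset f(\Omega)$. So for some $j=j(w)$ the convex set $G_w\cap f(P_j)$ has the same dimension as $G_w$. In particular, $\dim D_w\le d$. After rescaling $c_w$, we can choose points $x_w\pm e_w\in P_j$ whose images lie in $G_w$ and differ by $2c_w$. Thus $A_je_w=c_w$, where $A_j$ is the linear part of $f$ on $P_j$.

Since $p\in D_w^\perp$, the orthogonal projection of $\operatorname{co}W$ to $D_w$ contains $0$. By Carathéodory's theorem, some $p_w\in D_w^\perp$ is a convex combination of at most $d+1$ elements of $W$. By (3.3), $w$ is one of them. Join $w$ to each of the others.

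Doing this for all $w$ gives a graph on $W$ with average degree at most $2d$. By Turán's bound it has an independent set $U$ with $|U|\ge|W|/(2d+1)$. For distinct $w,w'\in U$, (3.3) yields $\langle p_{w'},c_w\rangle>0$. Together with (3.2), this shows that the triples
$$(x_w,\ e_w,\ A_j^\top p_w),\qquad w\in U,\ j(w)=j,$$
form a separated family of $P_j$. Hence $|U|\le\sum_j\nu(P_j)$, and Lemma 3.1 applies. □

Conversely, a separated family forces long reformulations for a suitable cone.

**Proposition 3.3.** *Let $(x_s,c_s,p_s)$, $s\in\overline{1\nu}$, be a separated family of a convex polyhedron $P$, with $\nu\ge2$. Let $\Theta$ be a compact convex set containing all $p_s$ such that*

$$(3.4)\qquad\langle w,c_s\rangle>0\qquad\forall s\in\overline{1\nu},\ \forall w\in\Theta\setminus\{p_s\};$$

*for example, $\Theta=\operatorname{co}\{p_1,\dots,p_\nu\}$. Let $\Theta_\delta$ be its closed Euclidean $\delta$-neighborhood, and put $C_\delta:=\{y:\langle w,y\rangle\ge0\ \forall w\in\Theta_\delta\}$. For all small $\delta>0$, the cone $C_\delta$ is pointed and has nonempty interior, and the problem $C_\delta\text{-}\min x$ on $P$ has $k_{\rm mon}\ge\nu$.*

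*Proof.* By (3.4), $c_1+c_2$ is positive on $\Theta$, hence on $\Theta_\delta$ for small $\delta$. So $c_1+c_2\in\operatorname{int}C_\delta$ and $C_\delta^+=\mathbb R_+\Theta_\delta$. Each $p_s$ is an interior point of $C_\delta^+$. Thus $C_\delta$ is pointed and $x_s,x_s+c_s\in S$. The midpoint of $x_1$ and $x_2$ is dominated by the midpoint of $x_1-c_1$ and $x_2-c_2$, so $S$ is not convex.

For $t\ne s$ we have $\langle p_s,x_t-x_s\rangle\ge\langle p_s,c_t\rangle>0$, because $x_t-c_t\in P$. As $\delta\downarrow0$, the compact sets $\{w\in\Theta_\delta:\langle w,c_s\rangle\le0\}$ decrease to $\{p_s\}$. Therefore, for small $\delta$,

$$(3.5)\qquad w\in C_\delta^+\setminus\{0\},\ \ \langle w,c_s\rangle\le0\quad\Longrightarrow\quad\langle w,x_t-x_s\rangle>0\quad\forall t\ne s .$$

Let $h=(h_1,\dots,h_k)$ be an order-preserving reformulation. All subgradients of the $h_i$ lie in $C_\delta^+$. We claim that for each $s$ some $h_{i(s)}$ has a nonzero subgradient $w_s$ at $x_s$ with $\langle w_s,c_s\rangle\le0$.

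If $h_i(x_s+c_s)<h_i(x_s)$ for some $i$, then any subgradient of this $h_i$ at $x_s$ will do. Otherwise $h(x_s+c_s)=h(x_s)$, since both points are Pareto solutions. Then every subgradient $w$ of every $h_i$ at $x_s$ satisfies $\langle w,c_s\rangle\le0$. If all of them were zero, $x_s$ would minimize every $h_i$, and $S=\{x\in P:h(x)\le h(x_s)\}$ would be convex. This proves the claim.

By (3.5) and the subgradient inequality, $h_{i(s)}(x_t)>h_{i(s)}(x_s)$ for all $t\ne s$. Hence $s\mapsto i(s)$ is injective, and $k\ge\nu$. □

**Theorem 3.4.** *Let $m\ge2$. Every linear problem (P) with $m$ inequality constraints satisfies $k_{\rm lin}(\mathrm P)\le\binom m{\lfloor m/2\rfloor}$. For a suitable circular cone $C\subset\mathbb R^m$, the problem $C\text{-}\min x$ on $\mathbb R^m_+$ satisfies*
$$k_{\rm mon}=k_{\rm lin}=\binom m{\lfloor m/2\rfloor}.$$

*Proof.* By (3.1), $S$ is the union of the faces $\operatorname{argmin}_\Omega\langle w,f\rangle$, $w\in C^{+i}$. The sets of active constraints of the maximal faces in this collection form an antichain in $\overline{1m}$. One weight for each maximal face gives a sufficient set. The upper bound follows from Lemma 3.1 and Sperner's theorem [14].

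For the lower bound, put $\ell:=\lfloor m/2\rfloor$. For each $\ell$-element set $I\subset\overline{1m}$, let $p_I$ be its indicator vector, and let $x_I=c_I$ be the indicator vector of its complement. Since $\langle p_J,c_I\rangle=|J\setminus I|$, these triples form a separated family of $\mathbb R^m_+$. Take
$$\Theta:=\Big\{w:\sum_iw_i=\ell,\ \|w\|^2\le\ell\Big\}.$$
On $\Theta$ we have $\langle w,c_I\rangle=\ell-\langle w,p_I\rangle$, so (3.4) follows from the Cauchy–Schwarz inequality. Now apply Proposition 3.3. The cone $C_\delta$ is circular, because it is invariant under all orthogonal maps that fix $(1,\dots,1)$. □

**Theorem 3.5.** *Fix $d\ge2$. The following hold with constants depending only on $d$.*

*(i) Every problem of size $(d,m)$ has $k_{\rm lin}=O(m^{\lfloor d/2\rfloor})$.*

*(ii) Every problem of size $(4,m)$ has $k_{\rm lin}=O(m^{3/2})$.*

*(iii) If $d\ge4$ is even, there is $\gamma>0$ such that, for all large $m$, some linear problem of size $(d,m)$ has $k_{\rm mon}\ge\gamma\,m^{d/2-1}\log m$.*

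*Proof.* If $P_j$ is given by $m_j$ inequalities, then $\sum_jm_j^a\le m^a$ for $a\ge1$. So (i) follows from Proposition 3.2 and (2.2), and (ii) follows from Propositions 3.2 and 2.6. Propositions 2.3 and 3.3 give (iii). □

## 4. The general convex reformulation case

We now allow the new problem to have different variables, a different feasible set and arbitrary continuous convex objectives. The obstruction is topological. It relies on the connectedness of Pareto sets of convex problems, which goes back to Naccache [12]. We include the short argument for the case we need.

**Lemma 4.1.** *Let $Z$ be a closed convex subset of a finite-dimensional space, and let $g_1,\dots,g_k:Z\to\mathbb R$ be continuous and convex. Suppose that the Pareto solution set $S'$ of $\mathbb R^k_+\text{-}\min g$ on $Z$ is homeomorphic to a star with $L$ arms. Then $k\ge L-2$.*

*Proof.* Let $o\in S'$ correspond to the center. We call the $L$ components of $S'\setminus\{o\}$ its arms. The set $F:=\{z\in Z:g(z)\le g(o)\}$ is convex and contained in the compact set $S'$. So the convex function $\max_i(g_i-g_i(o))$ has a nonempty bounded sublevel set. Consequently all the sets $Z_y:=\{z\in Z:g(z)\le y\}$, $y\in\mathbb R^k$, are compact.

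We first show that $S'\cap Z_y$, which is the Pareto solution set of $g$ on $Z_y$, is connected. Suppose that it is a disjoint union of nonempty compact sets $A_1$ and $A_2$. For $\lambda\in\operatorname{int}\mathbb R^k_+$, the convex set $\operatorname{argmin}_{Z_y}\langle\lambda,g\rangle$ lies in $A_1$ or in $A_2$. Each alternative holds on a relatively closed set of weights. So one of them, say the first, holds for all $\lambda$.

Take $z\in A_2$. By the Arrow–Barankin–Blackwell theorem [1], applied to the closed convex set $g(Z_y)+\mathbb R^k_+$, the point $g(z)$ is a limit of values of such minimizers. Hence $g(z)=g(z')$ for some $z'\in A_1$. The segment $[z,z']$ then lies in $S'\cap Z_y$, which is a contradiction.

Since $F$ is convex, $F\setminus\{o\}$ has at most two components, so it meets at most two arms. In each remaining arm choose a point $z$. It is a Pareto solution with $g(z)\ne g(o)$, so $g_i(z)<g_i(o)$ for some $i$.

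Suppose that points $z$ and $z'$ from different arms had the same index $i$. Let $y$ be the componentwise maximum of $g(z)$ and $g(z')$. The connected set $S'\cap Z_y$ would contain $z$ and $z'$ but not $o$, which is impossible. Hence $k\ge L-2$. □

**Lemma 4.2.** *Let $v_1,\dots,v_L\in\mathbb R^n\setminus C$, where $L\ge2$, and suppose that $v_s+v_t\in C\setminus\{0\}$ for all $s\ne t$. Then $\mathrm E(\operatorname{co}\{0,v_1,\dots,v_L\},C)=\bigcup_s[0,v_s]$, and this set is a star with $L$ arms.*

*Proof.* A point of the hull with positive coefficients at two vectors $v_s$ and $v_t$ is dominated, since a small multiple of $v_s+v_t$ can be subtracted from it.

Conversely, fix $s$ and some $t\ne s$. Since $C^{+i}$ is dense in $C^+$, there are $w,w'\in C^{+i}$ with $\langle w,v_s\rangle<0$ and $\langle w',v_t\rangle<0$. The second inequality forces $\langle w',v_s\rangle>0$. So some $p\in[w,w']$ vanishes at $v_s$, and it is then positive at all the other $v_{s'}$. The minimizers of $p$ on the hull form the segment $[0,v_s]$. This segment is therefore efficient and meets the others only at $0$. □

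**Corollary 4.3.** *Let $C$ have nonempty interior. Then $k_{\rm mon}$ is bounded over all linear problems ordered by $C$ if and only if $C$ is polyhedral.*

*Proof.* If $C$ is polyhedral, its facet normals give a reformulation of every problem. Otherwise, by Straszewicz's theorem, a compact base of $C^+$ has infinitely many exposed points. Take $L$ of them, $p_1,\dots,p_L$, and choose $c_s\in C$ that vanishes on $C^+$ exactly along $\mathbb R_+p_s$. Then $c_s+c_t\in\operatorname{int}C$ for $s\ne t$. For $e\in\operatorname{int}C$ and small $\delta>0$, Lemma 4.2 applies to $v_s:=c_s-\delta e$. By Lemma 4.1, the problem $C\text{-}\min x$ on $\operatorname{co}\{0,v_1,\dots,v_L\}$ has $k_{\rm mon}\ge L-2$. □

It remains to produce a large star with few constraints. Describing a large polygon by repeated folding is an idea of Ben-Tal and Nemirovski [4]. Polytopes with large planar projections were studied by Amenta and Ziegler [2], and Bach, Disser, Huiberts and Mosis [3] constructed ones whose projections have equally spaced vertices on a parabola. The feasible set below is a pyramid over a polytope of the latter kind, written in terms of polynomials.

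**Theorem 4.4.** *Let $r\ge1$ and $b\ge3$ be integers, and put $L:=b^r$. There is a linear problem with three objectives, the cone $\mathcal L$ of (1.1), $2r+1$ variables and $r(b+1)+3$ inequality constraints that has the following properties.*

*(i) Its feasible set is bounded, and its data are integers of absolute value at most $L^2$.*

*(ii) Its Pareto solution set $S$ is a star with $L$ arms.*

*(iii) If $k$ continuous convex objectives on a closed convex subset of a finite-dimensional space have, in the natural order, a Pareto solution set homeomorphic to $S$, then $k\ge b^r-2$.*

*Proof.* The variables are $\tau$ and $\alpha_j,\beta_j$ for $j\in\overline{1r}$. With $u_i$ as in (1.2), put
$$q_0:=\tau u_0,\qquad q_j(t):=\tau t^2+\alpha_jt+\beta_j,\qquad\phi_j(t):=\operatorname{dist}(t,2b^{j-1}\mathbb Z).$$
The objective is $f:=q_r$, and $\Omega$ is defined by

$$(4.1)\qquad0\le\tau\le1,\qquad q_r(0)+q_r(L)\le\tau L(L-1),$$

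$$(4.2)\qquad q_j(ib^{j-1})\ge q_{j-1}\big(\phi_j(ib^{j-1})\big),\qquad i=0,\dots,b,\quad j\in\overline{1r}.$$

The number of constraints and the size of their coefficients are as stated.

*Step 1: nonnegativity at integers.* The map $\phi_j$ is 1-Lipschitz and sends integers to integers. It maps each interval $[ib^{j-1},(i+1)b^{j-1}]$ isometrically onto $[0,b^{j-1}]$. On such an interval $q_j-q_{j-1}\circ\phi_j$ is affine, since the quadratic terms cancel. So (4.2) is equivalent to

$$(4.3)\qquad q_j\ge q_{j-1}\circ\phi_j\quad\text{on }[0,b^j],\qquad j\in\overline{1r}.$$

Since $q_0(0)=q_0(1)=0$, induction shows that every feasible point satisfies

$$(4.4)\qquad q_j(i)\ge0,\qquad i=0,1,\dots,b^j .$$

*Step 2: an outer bound for the image.* In the plane of monic quadratics, $u_0,\dots,u_{L-1}$ lie in this order on a parabola. The line $q(i)=0$ passes through $u_{i-1}$ and $u_i$, and the line $q(0)+q(L)=L(L-1)$ passes through $u_0$ and $u_{L-1}$. Hence the polygon $\operatorname{co}\{u_0,\dots,u_{L-1}\}$ is given by
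$$q(i)\ge0\quad(i=1,\dots,L-1),\qquad q(0)+q(L)\le L(L-1).$$
If $\tau>0$, then $q_r/\tau$ lies in this polygon by (4.1) and (4.4). If $\tau=0$, these constraints give $q_r(0)=q_r(L)=0$, so $q_r=0$. Therefore
$$f(\Omega)\subset Q:=\operatorname{co}\{0,u_0,\dots,u_{L-1}\}.$$
Moreover, $0\le q_{j-1}(t)\le q_j(t)$ for $t\in\{0,b^{j-1}\}$. These two values and $\tau$ determine $q_{j-1}$, so downward induction shows that $\Omega$ is bounded. This proves (i).

*Step 3: preimages of the arms.* Fix $\tau\in[0,1]$ and $i\in\{0,\dots,L-1\}$. Put $i_r:=i$, and define integers $i_{r-1},\dots,i_0$ by
$$\phi_j([i_j,i_j+1])=[i_{j-1},i_{j-1}+1].$$
Then $i_0=0$ and $\phi_j(i_j+\frac12)=i_{j-1}+\frac12$. Since $\phi_j$ is 1-Lipschitz, (1.2) gives $u_{i_j}\ge u_{i_{j-1}}\circ\phi_j$. So the choice $q_j:=\tau u_{i_j}$ is feasible, and its image is $\tau u_i$. As $f(\Omega)$ is convex, it follows that $f(\Omega)=Q$.

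This preimage is unique. Indeed, if $q_j=\tau u_{i_j}$ at a feasible point, then (4.3) and (4.4) force $q_{j-1}$ to vanish at $i_{j-1}$ and $i_{j-1}+1$. Hence $q_{j-1}=\tau u_{i_{j-1}}$.

*Step 4: the Pareto set.* Each $u_i$ takes the value $-\frac14$, whereas
$$u_i+u_{i'}\ge\tfrac12(i-i')^2-\tfrac12\ge0\qquad\text{for }i\ne i'.$$
By Lemma 4.2, $V=\bigcup_i[0,u_i]$. By Step 3, $S$ is a union of $L$ segments that meet only at the origin. This proves (ii), and (iii) follows from Lemma 4.1. □

**Corollary 4.5.** *(i) For $m=5r+3$, some linear problem with three objectives, the cone $\mathcal L$ and $m$ constraints requires at least $2^{2(m-3)/5}-2$ objectives in the sense of Theorem 4.4(iii). In particular, every cone $\widehat C$ as in [6, Theorem 4.1] has at least this many facets.*

*(ii) For every fixed odd $d\ge3$, one has $N_d(m)=\Theta(m^{(d-1)/2})$. This order is attained by linear problems with three objectives and the cone $\mathcal L$.*

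*Proof.* For (i), take $b=4$. For (ii), take $r=(d-1)/2$ and $b=\lfloor(m-3)/r\rfloor-1$. Since $f$ is linear, the objectives $h_i\circ f$ of an order-preserving reformulation are convex. Hence $k_{\rm mon}\ge b^r-2$. The matching upper bound is Theorem 3.5(i). □

## 5. Conclusions

The reduction to the natural order in [6] cannot be given polynomial size, even for linear problems with three objectives and the Lorentz cone. Nonlinear convex objectives and changes of variables do not help as long as the Pareto solution set is preserved up to homeomorphism. For order-preserving reformulations, one weight per maximal efficient face is optimal in the worst case: exactly for linear problems with $m$ constraints, and up to a constant factor in each fixed odd dimension $d\ge3$.

Even dimensions are not settled. We have shown that $N_4(m)$ lies between the orders $m\log m$ and $m^{3/2}$. For even $d\ge6$ our bounds have the orders $m^{d/2-1}\log m$ and $m^{d/2}$. By Propositions 3.2 and 3.3, closing these gaps is a question about separated families alone. The lower bounds of Section 3 are proved only for order-preserving reformulations. None of our lower bounds concerns formulations in which $S$ is merely approximated, or is recovered as a non-injective image of a larger Pareto set.
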